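\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\Rd}{\mathbf{R}^d}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
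\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title[Schrödinger bridges with nonlinear diffusion]{Uniqueness and finite propagation for Schrödinger bridges with nonlinear diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the time-symmetric form of the Schrödinger bridge problem on $\Rd$ in which the heat equation is replaced by $\partial_t\rho=\gamma\Delta\rho^m$. For $d\ge2$ and $m>1-1/d$, we prove that the minimizer is unique for all endpoints of finite cost if and only if $1\le m\le 3/2$. For $d=1$ the same holds among the exponents $m\ge1$. We also prove that for $m>1$ every minimizer with compactly supported endpoints has compact support, with an optimal bound on its spread.
\end{abstract}

\maketitle

\section{Introduction}
This paper asks when a Schrödinger bridge driven by a nonlinear diffusion is unique, and how far it spreads. Léger~\cite{leger} observed that the classical bridge is a controlled gradient flow of the entropy in Wasserstein space, so that every other potential gives its own regularization of optimal transport. One of his examples is the internal energy $\int\rho^m/(m-1)$, whose gradient flow is the porous medium equation~\cite{otto}. For the entropy ($m=1$), the Hopf--Cole transformation reduces the problem to two heat equations, and the bridge is unique and instantly positive everywhere~\cite{leonard,cgp}. The internal energy is geodesically convex for all $m\ge1-1/d$~\cite{mccann}, and one might expect uniqueness to persist in this range.

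We show that it does not. For $d\ge2$ and $m>1-1/d$, bridges are always unique exactly when $1\le m\le3/2$. Outside this interval uniqueness fails even for smooth positive endpoints, for two different reasons. When $m>3/2$, in any dimension, two droplets which come close enough gain by exchanging mass with the gap between them, and the minimizer jumps as their distance varies. When $m<1$, the cost of carrying an atom is a concave function of its mass. Bridges between finitely supported measures then select extreme optimal plans as the diffusion vanishes, and this breaks symmetries. The case $d=1$, $m<1$ is left open. We also prove that for $m>1$ all bridges with compactly supported endpoints have finite speed of propagation, at the Barenblatt rate and with a constant depending only on $d$ and $m$. The exponents $1<m\le3/2$ therefore regularize optimal transport in a way that keeps both uniqueness and compact support.

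The problems of~\cite{leger} were studied formally by Gentil, Léonard and Ripani~\cite{glr} and by Léger and Li~\cite{legerli}. The closest rigorous work is that of Monsaingeon, Tamanini and Vorotnikov~\cite{mtv}. They treat existence and the small-noise limit in metric spaces, with internal energies among their examples, and they allow for the possibility of several minimizers. The positive half of our uniqueness theorem is a short consequence of a known convexity property of Dirichlet integrals~\cite{bf}, and the same interval of exponents appears for fourth-order gradient flows in~\cite{mms}. Our contribution there is the converse, which does not follow from a lack of convexity. Small supports are known for \emph{static} regularizations of optimal transport~\cite{ggk}, which are also related to the porous medium equation~\cite{ggm}. Support propagation is known for one-dimensional dynamical problems with a penalty that involves no derivative of the density~\cite{cmp}. The optimality equation of the present problem is degenerate and of fourth order in space, and we work directly with competitors instead.

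Section~\ref{sec:background} sets up the problem. Uniqueness and the two mechanisms for its failure are the subject of Section~\ref{sec:uniqueness}, and finite propagation that of Section~\ref{sec:propagation}.

\section{Background}\label{sec:background}
\subsection{Bridges with nonlinear diffusion}
Throughout the paper $d\ge1$, $\gamma>0$ and
\[
m>\max\{\tfrac12,\,1-\tfrac1d\}.
\]
We write $x=(x_1,x')$ for points of $\Rd$, and we use the positive exponents
\[
q=m-\tfrac12,\qquad p=\frac1q,\qquad \kappa=d(m-1)+1,\qquad \theta=\frac1{\kappa+1}.
\]
Example~3 of~\cite{leger} is the problem of minimizing $\frac12\iint\abs{b}^2\rho$ among solutions of $\partial_t\rho+\div(\rho b)=\gamma\Delta\rho^m$ with given endpoints. As explained there, the substitution $\rho b=\rho v+\gamma\nabla\rho^m$ turns it, up to boundary terms, into the Yasue problem
\begin{equation}\label{eq:Y}\tag{Y}
\begin{aligned}
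&\minimize_{\rho,\,v} && \frac12\int_0^1\!\!\int\abs{v_t}^2\,d\rho_t\,dt+\frac{\gamma^2}2\int_0^1I(\rho_t)\,dt\\
&\text{subject to} && \partial_t\rho+\div(\rho v)=0,\qquad \rho_0=\mu,\quad\rho_1=\nu,
\end{aligned}
\end{equation}
where $I(\rho)=m^2\int\rho^{2m-3}\abs{\nabla\rho}^2$ is a generalized Fisher information. We take~\eqref{eq:Y} as the definition of the problem, with the following conventions.

For a finite measure $\rho\ge0$ and an open set $\Omega$, let
\[
I(\rho;\Omega)=\frac{m^2}{q^2}\int_\Omega\abs{\nabla u}^2\,dx\quad\text{if $\rho=u^p\,dx$ in $\Omega$ with $0\le u\in H^1_{\rm loc}(\Omega)$,}
\]
and $I(\rho;\Omega)=\infty$ otherwise. Thus $u=\rho^q$ and $I(\rho)=I(\rho;\Rd)$. A \emph{path} is a narrowly continuous curve in the Wasserstein space $\calP_2(\Rd)$ which solves the continuity equation, in the sense of distributions, with a velocity of finite kinetic energy. We denote by $\calK(\rho)$ the least value of $\frac12\iint\abs v^2\,d\rho_t\,dt$ over these velocities, and unless stated otherwise $v$ is the velocity which attains it. The \emph{action} is
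\[
\calA_\gamma(\rho)=\calK(\rho)+\frac{\gamma^2}2\int I(\rho_t)\,dt.
\]
The time interval is $[0,1]$ unless another one is specified.

\begin{definition}
The \emph{cost} $\calC_\gamma(\mu,\nu)$ is the infimum of $\calA_\gamma$ over paths from $\mu$ to $\nu$. The pair $(\mu,\nu)$ is \emph{admissible} if its cost is finite, and a minimizing path is then called a \emph{bridge}.
\end{definition}

Bridges are preserved by isometries and by time reversal. They are also preserved when $\rho_t$ is translated by an affine function of $t$, since this changes $\calK$ by an amount which depends only on the endpoints. The restriction of a bridge to an interval of length $\tau$ is, after reparametrization, a bridge for the parameter $\gamma\tau$. Dilating space by $\ell$ multiplies $\calK$ by $\ell^2$ and $I$ by $\ell^{-2\kappa}$, so it turns bridges for $\gamma$ into bridges for $\gamma\ell^{1/\theta}$.

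\subsection{Results from the theory of gradient flows}
Let $\calE(\rho)=\int\rho^m/(m-1)$ if $m>1$ and $\calE(\rho)=\int\rho\ln\rho$ if $m=1$. For $m>1$ let $\calX=\calP_2(\Rd)\cap L^m(\Rd)$, with the distance $W_2(\mu,\nu)+\lVert\mu-\nu\rVert_{L^m}$.

\begin{fact}\label{fact:known}
\leavevmode
\begin{enumerate}[a)]
\item \textup{\cite[Theorems 8.2.1 and 8.3.1]{ags}} The kinetic energy $\calK(\rho)$ is half the integral of the squared metric speed of $\rho$. It is also the minimum of $\frac12\mathbf E\int\abs{\dot Z_t}^2\,dt$ over random absolutely continuous curves with $Z_t\sim\rho_t$.
\item \textup{\cite[Corollary 2.4.10, \S10.1.2, Theorems 10.4.6 and 11.2.5]{ags}} Let $m\ge1$. The functional $\calE$ is lower semicontinuous for $W_2$, its squared slope is $I$, and its gradient flow $\sfS_t$ is a continuous semigroup of $W_2$-contractions. If $I(\rho)<\infty$ then $\rho^m\in W^{1,1}(\Rd)$ and $I(\rho)=\int\abs{\nabla\rho^m}^2/\rho$. Along a path of finite action, $\calE(\rho_t)$ is absolutely continuous on $[0,1]$ with derivative $\int\nabla\rho_t^m\cdot v_t\,dx$.
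\item \textup{\cite[Section 3]{mtv}} Let $m>1$ and $\tau>0$. Let $\mu,\nu\in\calX$, and let $\omega$ be the midpoint of the geodesic between them. There is a path from $\mu$ to $\nu$ on $[0,\tau]$ with action at most
\[
\frac{W_2(\mu,\nu)^2}{2\tau}+\gamma\big(\calE(\mu)+\calE(\nu)-2\calE(\sfS_{\gamma\tau/2}\,\omega)\big).
\]
In particular every pair in $\calX^2$ is admissible.
\end{enumerate}
\end{fact}

\subsection{Compactness and stability}
We need three elementary inequalities. Let $Q$ be a cube of side $\ell$. A median of $\rho$ in $Q$ is at most $2\ell^{-d}\rho(Q)$. Poincaré's inequality with the median therefore gives, for $s>0$ and $r\in\{1,2\}$,
\begin{equation}\label{eq:cube}
\int_Q\rho^{sr}\le C\ell^r\int_Q\abs{\nabla\rho^s}^r+C\ell^d\big(\ell^{-d}\rho(Q)\big)^{sr}.
\end{equation}
Next, if $\rho=\int\rho_z\,\lambda(dz)$, then $u(x)=\lVert u_z(x)\rVert_{L^p(\lambda)}$. For $p\ge1$ it follows that $\abs{u(x)-u(y)}\le\lVert u_z(x)-u_z(y)\rVert_{L^p(\lambda)}$. This is at most the $L^2(\lambda)$ norm if $p\le2$ and $\lambda$ is a probability measure, or if $p\ge2$ and $\lambda$ is a counting measure. By difference quotients, in these two cases respectively,
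\begin{align}
I\Big(\int\rho_z\,\lambda(dz);\Omega\Big)&\le\int I(\rho_z;\Omega)\,\lambda(dz)&&\text{if }1\le m\le\tfrac32,\label{eq:convex}\\
I\Big(\sum_i\rho_i\Big)&\le\sum_iI(\rho_i)&&\text{if }m\le1.\label{eq:subadd}
\end{align}
Inequality~\eqref{eq:convex} is the hidden convexity of Dirichlet integrals~\cite{bf}.

Let $G_\eps$ be the centered Gaussian measure with covariance $\eps^2\,\mathrm{Id}$. The action per unit time of $t\mapsto G_{t^\theta}$ is a constant times $t^{2\theta-2}$. If $m<1$ then $\theta>1/2$, so this is integrable at $t=0$ and $(\delta_0,\delta_0)$ is admissible.

\begin{lemma}\label{lem:stability}
The functional $I(\cdot\,;\Omega)$ is sequentially lower semicontinuous for vague convergence, and every admissible pair has a bridge. Suppose moreover that $(\mu,\nu)$ is admissible and that either
\begin{enumerate}[a)]
\item $m>1$ and $(\mu_n,\nu_n)\to(\mu,\nu)$ in $\calX^2$, or
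\item $m<1$, the measures $\mu,\nu$ are finitely supported, and $\mu_n=\mu*G_{\eps_n}$, $\nu_n=\nu*G_{\eps_n}$ with $\eps_n\to0$.
\end{enumerate}
Then $\calC_\gamma(\mu_n,\nu_n)\to\calC_\gamma(\mu,\nu)$. Any sequence of bridges for $(\mu_n,\nu_n)$ has a subsequence converging in $W_1$, uniformly in time, to a bridge for $(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\rho_n\to\rho$ vaguely with $I(\rho_n;\Omega)$ bounded. By~\eqref{eq:cube}, $u_n=\rho_n^q$ is bounded in $H^1_{\rm loc}(\Omega)$. The condition $m>1-1/d$ says that $p$ is Sobolev subcritical. A weak limit $u$ therefore satisfies $u_n^p\to u^p$ in $L^1_{\rm loc}(\Omega)$ along a subsequence, which proves lower semicontinuity.

Paths satisfy $W_2(\rho_s,\rho_t)^2\le2\calK(\rho)\abs{t-s}$, and bounded subsets of $\calP_2$ are relatively compact for $W_1$. Paths with bounded action and bounded initial points thus have a subsequence which converges uniformly in $W_1$. The action is lower semicontinuous under this convergence, by Fact~\ref{fact:known}a) and Fatou's lemma. This gives existence, and reduces the remaining claims to $\limsup\calC_\gamma(\mu_n,\nu_n)\le\calC_\gamma(\mu,\nu)$.

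Compressing a path into a time interval of length $1-2\tau$ multiplies its action by at most $(1-2\tau)^{-1}$. By concatenation, it suffices to join $\mu$ to $\mu_n$ (and likewise $\nu$ to $\nu_n$) for large $n$ in an arbitrarily short time and with an arbitrarily small action. In case~a), Fact~\ref{fact:known}b),\,c) gives paths of duration $\tau$ whose actions have upper limit at most $2\gamma(\calE(\mu)-\calE(\sfS_{\gamma\tau/2}\mu))$. This tends to $0$ with $\tau$. In case~b), use $\mu*G_{t^\theta}$ for $0\le t\le\eps_n^{1/\theta}$, together with~\eqref{eq:subadd}.
\end{proof}

\section{Uniqueness of bridges}\label{sec:uniqueness}
\subsection{The range of uniqueness}

\begin{theorem}\label{th:main}
Let $d\ge1$, $\gamma>0$ and $m>\max\{1/2,1-1/d\}$.
\begin{enumerate}[a)]
\item If $1\le m\le3/2$, every admissible pair has exactly one bridge.
\item If $m>3/2$, or if $m<1$ and $d\ge2$, some admissible pair of smooth positive densities has at least two bridges.
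\end{enumerate}
\end{theorem}

Part~b) follows from Theorems~\ref{th:transition} and~\ref{th:selection} below. The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Coalescence of two droplets}\label{sec:droplets}
Let $m>1$. Define the Barenblatt profile $\calB$ and its dilations by
\[
\frac m{m-1}\calB(x)^{m-1}=\frac k2(1-\abs x^2)_+,\qquad\calB_a(x)=a^{-d}\calB(x/a),
\]
where $k>0$ is chosen so that $\int\calB=1/2$. Let $a(t)>0$ be the minimizer of the strictly convex functional $\int_0^1(\dot a^2+\gamma^2k^2a^{-2\kappa})\,dt$ with $a(0)=a(1)=1$. It exists because one may restrict to $a\ge1$, and it solves
\begin{equation}\label{eq:ode}
\ddot a=-\kappa\gamma^2k^2a^{-2\kappa-1}.
\end{equation}
It is concave and symmetric about $t=1/2$, with maximum $R=a(1/2)>1$. For $L\ge R$ set
\[
\rho^L_t=\calB_{a(t)}(\cdot-Le_1)+\calB_{a(t)}(\cdot+Le_1),\qquad\mu_L=\rho^L_0=\rho^L_1.
\]
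This path consists of two droplets which expand and then contract. With $X(x)=x-\sgn(x_1)Le_1$, its velocity is the gradient field $(\dot a/a)X$. Its action $A_*$ does not depend on $L$. For $L>R$ the droplets never meet, and for $L=R$ they touch only at $(t,x)=(1/2,0)$.

A competitor cannot improve on separated droplets by putting only a little mass between them.

\begin{prop}\label{prop:gap}
Let $m>1$ and $L_0>R$. Put $\ell_0=(L_0-R)/2$ and $\Sigma=\{\abs{x_1}<\ell_0\}$. There is $\delta>0$ such that, for every $L\ge L_0$, the only path from $\mu_L$ to $\mu_L$ with $\calA_\gamma(\rho)\le A_*$ and $\sup_t\rho_t(\Sigma)\le\delta$ is $\rho^L$.
\end{prop}

Above the exponent $3/2$, however, droplets which touch are not optimal.

\begin{prop}\label{prop:touch}
If $m>3/2$, then $\calC_\gamma(\mu_R,\mu_R)<A_*$.
\end{prop}

Together these force the minimizer to jump before the droplets touch. Small perturbations of the endpoints do not remove the jump.

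\begin{theorem}\label{th:transition}
Let $d\ge1$, $\gamma>0$ and $m>3/2$. There are $L_1>L_0>R$ and $\eps>0$ with the following properties.
\begin{enumerate}[a)]
\item For some $L\in[L_0,L_1]$, the path $\rho^L$ is a bridge for $(\mu_L,\mu_L)$ and is not the only one.
\item Every continuous curve $[L_0,L_1]\to\calX^2$ which is uniformly within $\eps$ of $L\mapsto(\mu_L,\mu_L)$ contains a pair with at least two bridges.
\end{enumerate}
\end{theorem}

\subsection{Selection of extreme plans}
Let $m<1$, and set
\[
c_*=\calC_1(\delta_0,\delta_0),\qquad\eta=1-2\theta(1-m)\in(0,1).
\]
We have seen that $c_*<\infty$. It is positive because it is attained and $I>0$ on probability measures.

\begin{theorem}\label{th:selection}
Let $\max\{1/2,1-1/d\}<m<1$. Let $\mu$ and $\nu$ be probability measures with finite supports $\{x_i\}$ and $\{y_j\}$, and let $\Pi$ be the set of their optimal couplings for the quadratic cost. As $\gamma\to0$,
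\begin{equation}\label{eq:expansion}
\calC_\gamma(\mu,\nu)=\frac12W_2(\mu,\nu)^2+c_*\gamma^{2\theta}\min_{\pi\in\Pi}\sum_{i,j}\pi_{ij}^{\,\eta}+o(\gamma^{2\theta}).
\end{equation}
Every sequence of bridges with $\gamma\to0$ has a subsequence converging in $W_2$, uniformly in time, to $\sum\pi_{ij}\delta_{(1-t)x_i+ty_j}$, where $\pi$ attains the minimum in~\eqref{eq:expansion}. Such a $\pi$ is an extreme point of the set of all couplings.
\end{theorem}

For instance, if $\mu$ and $\nu$ are uniform on the same number of points, the selected plan is a permutation. Entropic regularization behaves in the opposite way: it selects the optimal plan of largest entropy~\cite{csm}.

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}a)]
Let $\rho^0,\rho^1$ be two bridges and let $\rho$ be their average. The kinetic energy is convex in $(\rho,\rho v)$ and $I$ is convex by~\eqref{eq:convex}. So $\rho$ is a bridge, and both convexity inequalities are equalities.

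Suppose $1<m\le3/2$, that is $1\le p<2$. Fix a time at which $I(\rho_t)=\frac12I(\rho_t^0)+\frac12I(\rho_t^1)<\infty$, and let $u,u_0,u_1$ be the $q$-th powers of the three densities. Their gradients vanish almost everywhere on $\{u=0\}$. On $\{u>0\}$ we have $\nabla u=\frac12(c_0\nabla u_0+c_1\nabla u_1)$ with $c_i=(u_i/u)^{p-1}$, and $c_i=1$ if $p=1$. Hence
\[
\abs{\nabla u}^2\le\frac{c_0^2+c_1^2}2\cdot\frac{\abs{\nabla u_0}^2+\abs{\nabla u_1}^2}2.
\]
For $p>1$ the mean of the $c_i^{p/(p-1)}$ is $1$, and $p/(p-1)>2$. So in all cases the first factor is at most $1$, with equality only if $c_0=c_1=1$. Equality in the convexity of $I$ thus forces $\nabla u_0=\nabla u_1$. Since the masses agree, $u_0=u_1$. This holds for almost every $t$, and by continuity $\rho^0=\rho^1$.

Suppose $m=1$. Equality for the kinetic energy means that the two velocities agree where both densities are positive. So $\rho^0$, $\rho^1$ and $\rho$ have a common velocity $v$. By Fact~\ref{fact:known}b),
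\[
\frac d{dt}\big(\calE(\rho^0_t)+\calE(\rho^1_t)-2\calE(\rho_t)\big)=\int\nabla(\rho_t^0+\rho_t^1-2\rho_t)\cdot v_t\,dx=0.
\]
The differentiated quantity vanishes at $t=0$, and the strict convexity of $\calE$ gives $\rho^0=\rho^1$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:gap}]
Put $\omega(t)=\gamma ka(t)^{-\kappa-1}$. Fix a smooth function $\chi(x_1)\in[0,1]$ which equals $1$ outside $\Sigma$ and vanishes near $x_1=0$. Define
\[
\psi=\frac{\dot a}{2a}\abs X^2,\qquad\xi=\omega\chi X.
\]
By~\eqref{eq:ode}, $\partial_t\psi+\frac12\abs{\nabla\psi}^2=-\frac\kappa2\omega^2\abs X^2$ for $x_1\ne0$.

Let $\rho$ be a path of finite action from $\mu_L$ to $\mu_L$. Define $w$ by $\rho w=\gamma\nabla\rho^m$, so that $\gamma^2I(\rho_t)=\int\abs{w_t}^2\rho_t$. We have
\[
\iint(\partial_t\psi+v\cdot\nabla\psi)\rho=\int(\psi_1-\psi_0)\,d\mu_L,\qquad
\iint(w\cdot\xi)\rho=-\gamma\iint\rho^m\div\xi.
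\]
The first identity follows by mollifying and truncating $\psi$, since $\rho_t$ has bounded second moments and is absolutely continuous for almost every $t$. The second follows by truncating the smooth field $\xi$, which has linear growth. Completing the squares gives
\begin{equation}\label{eq:calibration}
\calA_\gamma(\rho)=\Gamma+\int_0^1\!\!\int\Big(\frac12\abs{v-\nabla\psi}^2\rho+\frac12\abs{w+\xi}^2\rho+F(t,x,\rho)\Big)\,dx\,dt,
\end{equation}
where $\Gamma=\int(\psi_1-\psi_0)\,d\mu_L+\frac{\kappa-1}2\int_0^1\omega^2a^2\,dt$ does not depend on the path, and
\[
F(t,x,\rho)=\gamma\rho^m\div\xi+\frac{\omega^2}2\Big((\kappa-\chi^2)\abs X^2-(\kappa-1)a^2\Big)\rho.
\]
Outside $\Sigma$,
\[
F=d(m-1)\,\omega\Big(\frac{\gamma\rho^m}{m-1}+\frac\omega2(\abs X^2-a^2)\rho\Big).
\]
This is strictly convex in $\rho\ge0$, and its minimum is at $\rho=\rho_t^L(x)$. For the path $\rho^L$ both squares in~\eqref{eq:calibration} vanish, and there is no mass in $\Sigma$. It is therefore enough to show that the integral over $\Sigma$ in~\eqref{eq:calibration} is nonnegative at almost every time for which $\rho_t(\Sigma)\le\delta$. Indeed, $\calA_\gamma(\rho)\le A_*$ then forces $\rho=\rho^L$ outside $\Sigma$, and hence everywhere by conservation of mass.

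In what follows the constants $c,C>0$ do not depend on $t$ or on $L\ge L_0$. In $\Sigma$ we have $\abs X\ge\max\{R+\ell_0,L/2\}$, so the coefficient of $\rho$ in $F$ is at least $c\abs X^2$. Also $\abs\xi\le C\abs X$ and $\div\xi\ge-CL$. The integrand in~\eqref{eq:calibration} is thus at least
\[
c(\abs w^2+\abs X^2)\rho-CL\rho^m\ge L\big(c\abs{\nabla\rho^m}+c\rho-C\rho^m\big).
\]
Tile $\Sigma$ by cubes of side $\ell=2\ell_0/n$ and sum~\eqref{eq:cube} with $s=m$, $r=1$. This gives
\[
\int_\Sigma\rho_t^m\le C\ell\int_\Sigma\abs{\nabla\rho_t^m}+C\ell^{-d(m-1)}\delta^{m-1}\rho_t(\Sigma).
\]
Choosing first $n$ large and then $\delta$ small completes the proof.
\end{proof}

Near the point of contact, $\rho^R$ looks like a multiple of $\abs{x_1}^\alpha$ with $\alpha=1/(m-1)$. We first improve this profile in one space dimension. The functional used for this is that of Alt and Phillips~\cite{ap}, with an exponent $p<1$. We give a direct proof since we need a mass constraint. This is the only place where $m>3/2$ enters.

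\begin{lemma}\label{lem:neck}
Let $m>3/2$. There is a positive, even, locally Lipschitz function $f$ on $\Real$ such that $f(y)=\abs y^\alpha$ for $\abs y\ge1$ and
\[
\int_0^1f\,dy=\int_0^1y^\alpha\,dy,\qquad\int_0^1\abs{(f^q)'}^2\,dy<\int_0^1\abs{(y^{\alpha q})'}^2\,dy.
\]
\end{lemma}

\begin{proof}
Let $\beta=\alpha q=1+\alpha/2$ and $\bar u(y)=y^\beta$. On $y>0$, the function $\bar u$ solves the Euler--Lagrange equation $2u''=\beta^2pu^{p-1}$ of the functional $J(u)=\int(u'^2+\beta^2u^p)\,dy$.

Let $g_\infty(z)=z/\sqrt{z^2-1}-1$ for $z>1$. The substitution $z=\cosh s$ gives
\[
\int_1^\infty g_\infty\,dz=1,\qquad\int_1^\infty\frac{z^2g_\infty^2}{1+g_\infty}\,dz=\int_0^\infty e^{-2s}\cosh s\,ds=\frac23.
\]
Let $g$ equal $c_Ng_\infty$ on $(1,N)$ and $0$ beyond, where $c_N\downarrow1$ is chosen so that $\int g=1$. Since $m>3/2$ means $\alpha<2$, we can fix $N$ so large that
\begin{equation}\label{eq:twothirds}
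\int_1^N\frac{z^\alpha g^2}{1+g}\,dz\le\frac23c_N^2<\frac2{\alpha+1}.
\end{equation}
Put $Y(z)=\int_1^z(1+g)$ and define $U$ on $[0,\infty)$ by $U(Y(z))=z^\beta$. Then $U\ge1$ is locally Lipschitz. Since $Y(z)=z$ for $z\ge N$, we have $U=\bar u$ on $[N,\infty)$. On the interval $[0,N]$,
\begin{align*}
J(U)-J(\bar u)&=\beta^2\int_1^Nz^\alpha\Big(\frac1{1+g}+1+g\Big)dz-2\beta^2\int_0^Nz^\alpha\,dz\\
&=\beta^2\Big(\int_1^N\frac{z^\alpha g^2}{1+g}\,dz-\frac2{\alpha+1}\Big),
\end{align*}
which is negative by~\eqref{eq:twothirds}.

It remains to correct the mass. For $\lambda<1/(2N)$, the function $U_\lambda(y)=\lambda^\beta U(y/\lambda)$ equals $\bar u$ on $[1/2,\infty)$. On $[0,1]$ we have $J(U_\lambda)-J(\bar u)=-c\lambda^{\alpha+1}$ with $c>0$, and $\int(U_\lambda^p-\bar u^p)=O(\lambda^{\alpha+1})$. Fix a nonzero $\phi\ge0$ in $C_c^\infty(1/2,1)$. By the inverse function theorem there is $s=O(\lambda^{\alpha+1})$ such that $u=U_\lambda+s\phi$ satisfies $\int_0^1u^p=\int_0^1\bar u^p$. Since $\bar u$ is a critical point, adding $s\phi$ changes $J$ by $O(\lambda^{2\alpha+2})$. For small $\lambda$ we get $u>0$ and $J(u)<J(\bar u)$, and $f(y)=u(\abs y)^p$ has the required properties.
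\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:touch}]
In this proof the action of a pair $(\rho,v)$ in a region of space-time is the integral over that region of $\frac12\rho\abs v^2+\frac{\gamma^2m^2}{2q^2}\abs{\nabla\rho^q}^2$. The velocity need not be optimal.

\emph{Step 1: the limit profile.} Let $c_0>0$ and $\bar\rho(s,y)=c_0\abs{y_1}^\alpha$ for $(s,y)\in\Real\times\Rd$. We claim that $(\bar\rho,0)$ can be modified in a bounded region, keeping the continuity equation, so that the action in that region strictly decreases.

With $f$ from Lemma~\ref{lem:neck}, put $f_\tau(y_1)=\tau^\alpha f(y_1/\tau)$ for $0<\tau\le1$ and $f_0(y_1)=\abs{y_1}^\alpha$. Let $P(\tau,y_1)=\int_0^{y_1}f_\tau$. By the mass constraint, $\partial_\tau P=0$ for $\abs{y_1}\ge\tau$. For $\abs{y_1}<\tau$, homogeneity gives $\abs{\partial_\tau P}\le C\tau^\alpha\le Cf_\tau$. Also $f_\tau(y_1)^q$ is locally Lipschitz in $(\tau,y_1)$, because it is homogeneous of degree $\alpha q>1$. For a large number $n$ define
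\[
\tau(s,y')=\min\{1,(n-\abs{(s,y')})_+\},\qquad\rho=c_0f_\tau(y_1),\qquad\rho v=-c_0\,\partial_\tau P\,\partial_s\tau\;e_1.
\]
This pair solves the continuity equation. It equals $(\bar\rho,0)$ unless $\abs{y_1}\le1$ and $\abs{(s,y')}\le n$. In the part of this set where $\abs{(s,y')}<n-1$ we have $v=0$, and by Lemma~\ref{lem:neck} the action decreases by $c(n-1)^d$ with $c>0$. The remaining part has volume $O(n^{d-1})$, and the action density there is bounded independently of $n$. This proves the claim for large $n$.

Let $D_N$ be the open ball of radius $N$ about the origin of $\Real\times\Rd$. Fix $N$ so that the modification is compactly supported in $D_N$, and let $\Delta>0$ be the decrease of the action.

\emph{Step 2: coordinates near the contact.} Let $\rho^+$ be the right droplet of $\rho^R$. Near the origin,
\[
\rho^+_{1/2}(x)=(x_1-g(x'))_+^\alpha\,b(x),\qquad g(x')=R-\sqrt{R^2-\abs{x'}^2},
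\]
with $b$ smooth and positive. Take $c_0=b(0)$. With $z=x_1-g(x')$, put
\[
Z(x)=z\,\Big(\frac{\alpha+1}{c_0}\int_0^1\lambda^\alpha\,b\big(g(x')+\lambda z,x'\big)\,d\lambda\Big)^{1/(\alpha+1)}.
\]
This function is smooth near $0$. It satisfies $Z=x_1+O(\abs x^2)$ and $c_0Z_+^\alpha\,\partial_1Z=\rho_{1/2}^+$. The local inverse $\Xi$ of $x\mapsto(Z(x),x')$ therefore pushes the density $\bar\rho_+=c_0(y_1)_+^\alpha$ forward to $\rho^+_{1/2}$. The flow of the droplet from time $1/2$ to time $t$ is $\Lambda_t(x)=Re_1+\frac{a(t)}R(x-Re_1)$.

Use the variables $t=1/2+\eps s$ and $x=\eps y$, and divide densities by $\eps^\alpha$. This preserves the continuity equation. Since $2\alpha q-2=\alpha$, it divides the action by $\eps^{\alpha+d+1}$. On any fixed bounded region, for small $\eps$, the rescaled right droplet and its velocity are obtained by transporting $\bar\rho_+$ with the maps
\[
\Psi^\eps_s(y)=\eps^{-1}\Lambda_{1/2+\eps s}\big(\Xi(\eps y)\big).
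\]
Because $D\Xi(0)=\mathrm{Id}$ and $\dot a(1/2)=0$, we have $\Psi_s^\eps(y)\to y$ in $C^2_{\rm loc}$ of $(s,y)$.

\emph{Step 3: gluing.} Take $\zeta\in C_c^\infty(D_{N+1})$ with $0\le\zeta\le1$ and $\zeta=1$ on $D_N$. Put $\widetilde\Psi^\eps=\zeta y+(1-\zeta)\Psi^\eps$. For small $\eps$, the maps $(s,\Psi_s^\eps(y))$ and $(s,\widetilde\Psi_s^\eps(y))$ are $C^2$-close to the identity on $D_{N+2}$ and agree near its boundary. So they are diffeomorphisms of $D_{N+2}$ onto the same set. In that set, replace the right droplet by the transport of $\bar\rho_+$ with $\widetilde\Psi^\eps$. The result still solves the continuity equation. The action of the transport of $\bar\rho_+$ with a map $\Psi$ is
\[
\frac12\int_{D_{N+2}}\Big(\bar\rho_+\abs{\partial_s\Psi}^2+\frac{\gamma^2m^2}{q^2}\Big\lvert(D\Psi)^{-T}\nabla\frac{\bar\rho_+^{\,q}}{(\det D\Psi)^q}\Big\rvert^2\det D\Psi\Big)\,dy\,ds.
\]
This is continuous in $\Psi\in C^2$ near the identity, since $\bar\rho_+^{\,q}$ is locally Lipschitz. The replacement therefore changes the action by $o(1)$.

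The map $\Psi^\eps_s$ sends points with $y_1>0$ into the open droplet, which lies in $\{y_1>0\}$. By convexity, $\widetilde\Psi_s^\eps$ also sends them into $\{y_1>0\}$. Modify the left droplet by reflection. The two new droplets lie in opposite half-spaces, so their actions add, and their sum equals $(\bar\rho,0)$ in $D_N$. We can now insert the modification of Step~1. Undoing the scaling, we obtain a path from $\mu_R$ to $\mu_R$ with action at most $A_*-\eps^{\alpha+d+1}(\Delta-o(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transition}]
By Prop.~\ref{prop:touch} and Lemma~\ref{lem:stability} there is $L_0>R$ with $\calC_\gamma(\mu_{L_0},\mu_{L_0})<A_*$. Take $\ell_0$, $\Sigma$ and $\delta$ from Prop.~\ref{prop:gap}. Let $\phi(x_1)\in[0,1]$ be a Lipschitz function equal to $1$ on $\Sigma$ and to $0$ for $\abs{x_1}\ge2\ell_0$. The functional
\[
\Phi(\rho)=\max_t\int\phi\,d\rho_t
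\]
is continuous for uniform convergence in $W_1$.

Let $\rho$ be a bridge for $(\mu_L,\mu_L)$ with $L\ge L_0$. Its action is at most $A_*$. By Prop.~\ref{prop:gap}, either $\Phi(\rho)>\delta$, or $\rho=\rho^L$ and $\Phi(\rho)=0$. Moreover $W_2(\rho_t,\mu_L)^2\le2A_*$, so $\Phi(\rho)\le2A_*/(L-1-2\ell_0)^2$. For $L_1$ large we conclude that
\begin{enumerate}[(i)]
\item no bridge for $(\mu_L,\mu_L)$ with $L\in[L_0,L_1]$ has $\Phi=\delta$;
\item all bridges have $\Phi>\delta$ at $L=L_0$, and $\Phi<\delta$ at $L=L_1$.
\end{enumerate}
There is $\eps>0$ such that (i) and (ii) hold along every curve as in~b). Otherwise, Lemma~\ref{lem:stability} and the compactness of $[L_0,L_1]$ would produce in the limit a bridge violating (i) or (ii).

Along such a curve, consider the set of $L$ for which some bridge has $\Phi\ge\delta$, and the set of $L$ for which some bridge has $\Phi\le\delta$. They are closed by Lemma~\ref{lem:stability}, they are nonempty by~(ii), and they cover $[L_0,L_1]$. So they have a common point. By~(i), at that point one bridge has $\Phi>\delta$ and another has $\Phi<\delta$. For the unperturbed curve the second bridge is $\rho^L$.
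\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:selection}]
Call a path from $\delta_0$ to $\delta_0$ a \emph{loop}. By homogeneity and dilation, for $M>0$,
\begin{equation}\label{eq:loop}
\min_{\text{loops }\sigma}\Big\{M\calK(\sigma)+\frac{\gamma^2}2\int_0^1I(M\sigma_t)\,dt\Big\}=M\,\calC_{\gamma M^{m-1}}(\delta_0,\delta_0)=c_*\gamma^{2\theta}M^\eta.
\end{equation}
Write $z^{ij}_t=(1-t)x_i+ty_j$. Translating a loop by $z_t^{ij}$ adds $\frac12\abs{x_i-y_j}^2$ to its kinetic energy. Given $\pi\in\Pi$, take for each $\pi_{ij}>0$ a minimizer in~\eqref{eq:loop} with $M=\pi_{ij}$. Translate it by $z_t^{ij}$, and add these paths with weights $\pi_{ij}$. The convexity of $\calK$ and~\eqref{eq:subadd} give the upper bound in~\eqref{eq:expansion}, with no error term.

For the lower bound, let $\rho^n$ be bridges for parameters $\gamma_n\to0$, and put $\ell_n=\gamma_n^\theta$. Represent $\rho^n$ by an optimal random curve $Z^n$ as in Fact~\ref{fact:known}a). Let $\pi^n$ be the law of $(Z_0^n,Z_1^n)$. When $\pi^n_{ij}>0$, let $\sigma_t^{n,ij}$ be the law of $(Z^n_t-z_t^{ij})/\ell_n$ conditioned on $(Z_0^n,Z_1^n)=(x_i,y_j)$. Each $\sigma^{n,ij}$ is a loop, and
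\begin{equation}\label{eq:kinetic}
\calK(\rho^n)\ge\frac12\sum\pi^n_{ij}\abs{x_i-y_j}^2+\ell_n^2\sum\pi^n_{ij}\calK(\sigma^{n,ij}).
\end{equation}
The first term is at least $\frac12W_2(\mu,\nu)^2$, while $\calK(\rho^n)\le\frac12W_2(\mu,\nu)^2+C\ell_n^2$ by the upper bound. Hence $\sum\pi_{ij}^n\calK(\sigma^{n,ij})\le C$. Along a subsequence, $\pi^n\to\pi\in\Pi$, and $\rho^n_t\to\sum\pi_{ij}\delta_{z_t^{ij}}$ uniformly in $W_2$. Let $S=\{(i,j):\pi_{ij}>0\}$. We may also assume that for $(i,j)\in S$ the loops $\sigma^{n,ij}$ converge uniformly in $W_1$ to a loop $\sigma^{ij}$.

Fix $0<t<1$. The support of an optimal plan is monotone, so for $(i,j),(k,l)\in S$,
\[
\abs{z_t^{ij}-z_t^{kl}}^2\ge(1-t)^2\abs{x_i-x_k}^2+t^2\abs{y_j-y_l}^2.
\]
The points $z_t^{ij}$ with $(i,j)\in S$ are thus distinct. For such a pair, let $\hat\rho_t^{\,n,ij}$ be the image of $\rho_t^n$ under $x\mapsto(x-z_t^{ij})/\ell_n$. It converges vaguely to $\pi_{ij}\sigma_t^{ij}$, since every other component either escapes to infinity or has vanishing mass. For fixed $N$ and large $n$ the balls $B(z_t^{ij},N\ell_n)$ are disjoint, and scaling gives
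\[
\ell_n^{-2}\gamma_n^2\,I(\rho_t^n)\ge\sum_SI\big(\hat\rho_t^{\,n,ij};B(0,N)\big).
\]
Let $n\to\infty$ using Lemma~\ref{lem:stability}, and then $N\to\infty$. With Fatou's lemma, \eqref{eq:kinetic} and~\eqref{eq:loop}, we get
\begin{align*}
\liminf\frac{\calA_{\gamma_n}(\rho^n)-\frac12W_2(\mu,\nu)^2}{\ell_n^2}&\ge\sum_S\Big(\pi_{ij}\calK(\sigma^{ij})+\frac12\int_0^1I(\pi_{ij}\sigma_t^{ij})\,dt\Big)\\
&\ge c_*\sum\pi_{ij}^{\,\eta}.
\end{align*}
This proves~\eqref{eq:expansion} and shows that $\pi$ attains the minimum. A minimizer of a strictly concave function on $\Pi$ is an extreme point of $\Pi$. Since $\Pi$ is a face of the set of couplings, it is extreme in that set too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}b)]
If $m>3/2$, apply Theorem~\ref{th:transition}b) to the curve $L\mapsto(\mu_L*G_\lambda,\mu_L*G_\lambda)$ with $\lambda$ small.

If $m<1$ and $d\ge2$, take $\mu=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\nu=\frac12(\delta_{e_2}+\delta_{-e_2})$. Both are invariant under the reflection $x_1\mapsto-x_1$. There are two extreme couplings. The midpoints of their interpolations are supported on $\{\pm\frac12(e_1+e_2)\}$ and on $\{\pm\frac12(e_1-e_2)\}$, so neither is invariant. By Theorem~\ref{th:selection} we can fix a small $\gamma$ for which no bridge for $(\mu,\nu)$ is invariant. By Lemma~\ref{lem:stability}b), the same is true of $(\mu*G_\lambda,\nu*G_\lambda)$ for small $\lambda$. A bridge for this pair and its mirror image are two distinct bridges. Every other value of $\gamma$ is reached by a dilation.
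\end{proof}

\section{Finite speed of propagation}\label{sec:propagation}
\subsection{The support of a bridge}
The solution of the porous medium equation issued from a unit point mass fills a ball of radius proportional to $(\gamma t)^\theta$~\cite{vazquez}. A bridge is driven by a control which is not known to be bounded, yet it obeys the same law at both ends.

\begin{theorem}\label{th:propagation}
Let $d\ge1$, $m>1$ and $\theta=1/(d(m-1)+2)$. There are constants $C,c>0$, depending only on $d$ and $m$, such that the following holds for every $\gamma>0$.
\begin{enumerate}[a)]
\item Let $(\mu,\nu)$ be an admissible pair with compact supports, and let $K_0,K_1$ be the convex hulls of these supports. Every bridge satisfies, for all $t\in[0,1]$,
\[
\supp\rho_t\subset(1-t)K_0+tK_1+\overline B\big(0,\,C(\gamma t(1-t))^\theta\big).
\]
\item For every $\eps>0$ there is a bridge with $K_0=K_1=\overline B(0,\eps)$ whose support at each time $t$ contains $\overline B\big(0,\,c(\gamma t(1-t))^\theta\big)$.
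\end{enumerate}
\end{theorem}

The idea is to compare a bridge with a copy in which the mass beyond a hyperplane has been pulled back into a slab. This lowers the kinetic energy, but it concentrates mass and may raise the Fisher information. We spend part of the saved kinetic energy on random displacements which smooth the density.

Fix a smooth function $h$ with $h(0)=0$ and $h'$ nonincreasing, such that $h'=1$ on $(-\infty,0]$, $\frac12\le h'<1$ on $(0,\frac34]$, and $h'=0$ on $[1,\infty)$. Put $r(s)=\frac1{10}\int_0^sh'(1-h')$. Then $r=0$ on $(-\infty,0]$, and
\[
0<r\le\tfrac1{10}h\ \text{ on }(0,\infty),\qquad0\le r'\le\tfrac1{10},\qquad h'+r'\le1.
\]
Let $\varphi$ be the probability density proportional to $\exp(-1/(1-\abs z^2))$ on the unit ball. For $\abs z\le1$ define
\[
T_z(x)=(h(x_1),x')+r(x_1)z,\qquad\sfT\rho=\int(T_z)_\#\rho\;\varphi(z)\,dz.
\]
Each $T_z$ is the identity on $\{x_1\le0\}$ and maps $\{x_1>0\}$ into itself.

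\begin{prop}\label{prop:smoothing}
Let $m>1$. Every path satisfies
\begin{equation}\label{eq:Tkinetic}
\calK(\sfT\rho)\le\calK(\rho)-\frac12\int_0^1\!\!\int_{x_1>1}(v_t\cdot e_1)^2\,d\rho_t\,dt.
\end{equation}
If $\rho$ is a probability measure with $I(\rho)<\infty$, then $I(\sfT\rho)<\infty$ and, with $C=C(d,m)$,
\begin{equation}\label{eq:Tfisher}
I(\sfT\rho;\{x_1>0\})\le C\,I(\rho;\{0<x_1<1\})+C\rho(\{x_1>0\})^{2q}.
\end{equation}
\end{prop}

The point of~\eqref{eq:Tfisher} is that the part of $\rho$ beyond the slab enters only through its mass, and with an exponent $2q>1$.

\subsection{Proofs}
In these proofs all constants depend only on $d$ and $m$.

\begin{proof}[Proof of Prop.~\ref{prop:smoothing}]
For a vector $v=(v_1,v')$ we have $DT_z\,v=(h'v_1,v')+r'v_1z$. Since $\varphi$ has mean zero,
\[
\int\abs{DT_z\,v}^2\varphi(z)\,dz\le(h'^2+r'^2)v_1^2+\abs{v'}^2.
\]
Here $h'^2+r'^2$ is at most $1$, and it vanishes for $x_1>1$. The momentum $\int(T_z)_\#(DT_z\,v\,\rho)\,\varphi(z)\,dz$ solves the continuity equation for $\sfT\rho$, and Jensen's inequality gives~\eqref{eq:Tkinetic}.

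We turn to~\eqref{eq:Tfisher}. Let $u=\rho^q$ and $M=\rho(\{x_1>0\})$. Let $f=u+\abs{\nabla u}$ on $\{0<x_1<1\}$ and $f=0$ elsewhere. Summing~\eqref{eq:cube} over unit cubes, and using $2q>1$, shows that $\int f^2$ is bounded by the right side of~\eqref{eq:Tfisher}. So it suffices to prove that $I(\sfT\rho)<\infty$ and that
\[
I(\sfT\rho;\{x_1>0\})\le C\int f^2+CM^{2q}.
\]

\emph{Case $m\le3/2$.} Take $\zeta(x_1)\in[0,1]$ with $\zeta^q$ Lipschitz, $\zeta=1$ for $x_1\le1/2$ and $\zeta=0$ for $x_1\ge2/3$. On $\{x_1<3/4\}$ the maps $T_z$ are diffeomorphisms onto their images. They and their inverses have uniformly bounded first and second derivatives. Hence $(T_z)_\#(\zeta\rho)$ has uniformly bounded Fisher information, of which at most $C\int f^2$ lies in $\{x_1>0\}$. By~\eqref{eq:convex} the same holds for $\sfT(\zeta\rho)$.

The measure $\sfT((1-\zeta)\rho)$ has mass at most $M$. It is a mixture of translates of $\lambda^{-d}\varphi(\cdot/\lambda)$ with $r(1/2)\le\lambda\le r(1)$. By~\eqref{eq:convex} its Fisher information is at most $CM^{2q}$. To conclude, note that convexity and homogeneity give $I(\rho_1+\rho_2;\Omega)\le2^{2q-1}(I(\rho_1;\Omega)+I(\rho_2;\Omega))$.

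\emph{Case $m>3/2$.} Now $q>1$ and convexity is not available. In $\{y_1>0\}$ the measure $\sfT\rho$ has the smooth density
\[
\tilde\rho(y)=\int_{x_1>0}k(x,y)\rho(x)\,dx,\qquad k(x,y)=r(x_1)^{-d}\varphi\Big(\frac{y-T_0(x)}{r(x_1)}\Big).
\]
Put $\tilde u=\tilde\rho^{\,q}$. If $y_1\ge1/8$ and $k(x,y)\ne0$, then $x_1\ge1/9$, so $r(x_1)$ is bounded below. In $\{y_1\ge1/8\}$ we therefore have $\tilde\rho+\abs{\nabla\tilde\rho}\le CM$ and $\int\abs{\nabla\tilde\rho}\le CM$. The integral of $\abs{\nabla\tilde u}^2=q^2\tilde\rho^{\,2q-2}\abs{\nabla\tilde\rho}^2$ over this region is thus at most $CM^{2q}$.

Let $0<y_1<1/8$. Put $\hat y=T_0^{-1}(y)$ and $\hat r=r(\hat y_1)\le y_1/10$. The ball $B=B(\hat y,3\hat r)$ lies in $\{0<x_1<1\}$. If $k(x,y)\ne0$, then $x_1<1/2$ and
\[
\abs{x-\hat y}\le2\abs{T_0(x)-y}\le2r(x_1)\le2\hat r+\tfrac15\abs{x-\hat y}.
\]
So $x\in B$ and $r(x_1)\ge\hat r/2$. Thus $k(\cdot,y)$ is supported in $B$, and $k+\hat r\abs{\nabla_yk}\le C/\abs B$. Moreover
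\[
j(y):=\int_{x_1>0} k(x,y)\,dx=\int\det DT_z^{-1}(y)\,\varphi(z)\,dz
\]
satisfies $\abs{\nabla j}\le C$ and $\abs{j-1}\le Cy_1$.

Write $\langle\cdot\rangle$ for the mean over $B$, and let $\lambda=\langle u\rangle^p$. Since $p<1$, Jensen's inequality gives $\tilde\rho(y)\le C\langle\rho\rangle\le C\lambda$. Since $q>1$,
\[
\lambda^{q-1}\abs{\rho-\lambda}\le\abs{\rho^q-\lambda^q}=\abs{u-\langle u\rangle}.
\]
We also have
\begin{align*}
\tilde\rho(y)-\lambda&=\lambda(j(y)-1)+\int_B k\,(\rho-\lambda)\,dx,\\
\nabla\tilde\rho(y)&=\lambda\nabla j(y)+\int_B\nabla_yk\,(\rho-\lambda)\,dx.
\end{align*}
Multiply both identities by $\lambda^{q-1}$ and use Poincaré's inequality $\langle\abs{u-\langle u\rangle}\rangle\le C\hat r\langle\abs{\nabla u}\rangle$. With $\calM$ the Hardy--Littlewood maximal operator, we obtain
\[
\abs{\tilde u(y)-\langle u\rangle}\le Cy_1\,\calM f(\hat y),\qquad\abs{\nabla\tilde u(y)}\le C\,\calM f(\hat y).
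\]
The map $y\mapsto\hat y$ is bi-Lipschitz, so the maximal theorem gives $\int_{0<y_1<1/8}\abs{\nabla\tilde u}^2\le C\int f^2$.

It remains to check that there is no jump across $\{y_1=0\}$. Poincaré's inequality on the balls $B(\hat y,3\cdot2^{-i}\hat r)$ gives $\abs{u(\hat y)-\langle u\rangle}\le C\hat r\,\calM f(\hat y)$ for almost every $y$. Hence $(\tilde u-u\circ T_0^{-1})/y_1$ is square integrable in $\{0<y_1<1/8\}$. So $\tilde u$ has the same trace on $\{y_1=0\}$ as $u\circ T_0^{-1}$, which is the trace of $u$. Since $\sfT\rho=\rho$ in $\{x_1\le0\}$, this proves $I(\sfT\rho)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:propagation}]
\emph{Step 1: a half-space.} Let $\rho$ be a bridge whose endpoints are supported in $\{x_1\le0\}$. We show that every $\rho_t$ is supported in $\{x_1\le C_0\gamma^\theta\}$. For $s\ge0$ put
\begin{align*}
E(s)&=\int_0^1\Big(\int_{x_1>s}(v_t\cdot e_1)^2\,d\rho_t+\gamma^2I(\rho_t;\{x_1>s\})\Big)dt,\\
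M(s)&=\sup_t\rho_t(\{x_1>s\}).
\end{align*}
Translate and dilate $\sfT$ so that its slab becomes $\{s<x_1<s+\ell\}$. The resulting operator fixes the endpoints. Minimality and Prop.~\ref{prop:smoothing} give
\[
E(s+\ell)\le C\big(E(s)-E(s+\ell)\big)+C\gamma^2\ell^{-2\kappa}M(s)^{2q}.
\]
We use the hole-filling argument from elliptic regularity~\cite{giusti}. With $\vartheta=C/(C+1)<1$,
\[
E(s+\ell)\le\vartheta E(s)+\gamma^2\ell^{-2\kappa}M(s)^{2q}.
\]
Choose $\lambda<1$ with $\lambda^{2\kappa}>\vartheta$, and apply this inequality between the points $s_i=s+\lambda^i\ell$:
\[
E(s_i)\le\vartheta E(s_{i+1})+\gamma^2\big((1-\lambda)\lambda^i\ell\big)^{-2\kappa}M(s)^{2q}.
\]
Since $E$ is bounded, iterating gives $E(s+\ell)\le C\gamma^2\ell^{-2\kappa}M(s)^{2q}$.

On the other hand, $F(t)=\int(x_1-s)_+^2\,d\rho_t$ vanishes at $t=0$ and satisfies
\[
F'\le2F^{1/2}\Big(\int_{x_1>s}(v_t\cdot e_1)^2\,d\rho_t\Big)^{1/2}.
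\]
So $F\le E(s)$, and therefore $M(s+\ell)\le\ell^{-2}E(s)$. Combining the two estimates, each with $\ell/2$ in place of $\ell$, we find
\[
M(s+\ell)\le C\gamma^2\ell^{-2/\theta}M(s)^{2q}\qquad(s\ge0,\ \ell>0).
\]
Stampacchia's lemma~\cite[Chapter II, Lemma B.1]{ks} states that a nonincreasing function $M\colon[0,\infty)\to[0,1]$ with $M(s+\ell)\le A\ell^{-a}M(s)^b$, where $a>0$ and $b>1$, vanishes at $s=2^{b/(b-1)}A^{1/a}$. Since $2q>1$, we get $M(C_0\gamma^\theta)=0$.

\emph{Step 2: dependence on time.} Let $\rho$ be a bridge with compactly supported endpoints. For a unit vector $e$ let $H(t)=\sup\{x\cdot e:x\in\supp\rho_t\}$. After a rotation and a translation which is affine in time, Step~1 reads
\begin{equation}\label{eq:chord}
H(t)\le(1-t)H(0)+tH(1)+C_0\gamma^\theta.
\end{equation}
In particular every $\rho_t$ has compact support. After the same kind of translation we may assume $H(0)=H(1)=0$. For $t\ge1/2$, \eqref{eq:chord} gives $H(t)\le C_0(2\gamma t)^\theta$. For $t\le1/2$, apply~\eqref{eq:chord} at the midpoint of the restriction of $\rho$ to $[0,2t]$, which is a bridge for the parameter $2\gamma t$. This gives
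\[
H(t)\le\tfrac12H(2t)+C_0(2\gamma t)^\theta.
\]
Since $\theta<1$, induction over dyadic intervals yields $H(t)\le C_1(\gamma t)^\theta$ with $C_1=2^\theta C_0/(1-2^{\theta-1})$. Reversing time and undoing the translation, we get
\[
H(t)\le(1-t)H(0)+tH(1)+C_1\big(\gamma\min\{t,1-t\}\big)^\theta.
\]
This inequality between support functions holds for every $e$, which proves~a).

\emph{Step 3: sharpness.} In Section~\ref{sec:droplets}, choose $k$ so that $\int\calB=1$, and let $a$ be the minimizer with $a(0)=a(1)=\eps$. Identity~\eqref{eq:calibration} holds for paths from $\calB_\eps$ to $\calB_\eps$, with $X(x)=x$, $\chi=1$ and no slab. It shows that $\calB_{a(t)}$ is a bridge. For $t\le1/2$ the function $a$ increases on $[0,t]$, so~\eqref{eq:ode} gives $\dot a(s)\ge(t-s)\kappa\gamma^2k^2a(t)^{-2\kappa-1}$ for $s\le t$. Integrating over $[0,t]$ yields $a(t)^{2/\theta}\ge\frac12\kappa k^2(\gamma t)^2$. By the symmetry of $a$, this proves~b).
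\end{proof}

\end{document}
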